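# Graphical Model-based Clustering in High Dimension: A Sharp Threshold for Counting Sparsely Separated Clusters under Gaussian Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest clusters data without a parametric model for the components. Even for Gaussian data, however, its existing guarantee needs a separation that grows faster than the square root of the dimension. This article considers $n$ independent observations with $p$ features, where $p$ may be exponential in $n$. Each cluster has at least $m$ members and satisfies an isoperimetric inequality with a known profile. Its shape and the dependence among its features are otherwise arbitrary. The clusters are $\Delta$ apart in an unknown projection of fixed dimension that uses $s$ features. We let the forest select this projection, through a generative model in which the likelihood of the remaining coordinates cancels. For the Gaussian profile, the critical gap is $\Delta_*=-2\Phi^{-1}\{\frac12\binom ps^{-1/(2m)}\}$. For bounded gaps and under an explicit growth condition, a suitably tuned posterior recovers the number of clusters once $\Delta$ exceeds $\Delta_*$ by a fixed factor. When $\Delta$ falls short by a fixed factor, and $s=o(p)$, $m\le n/4$, $\log p\le n^2$, no estimator is uniformly consistent. The positive result extends to other log-concave profiles, bounds the misclassification error, and tolerates a small amount of overlap and contamination.

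**Keywords:** Consistency of misspecified model; Isoperimetry; Minimax threshold; Number of clusters; Refinement; Variable selection.

## 1. Introduction

Model-based clustering turns the grouping of data into a problem of statistical inference, in which the number of groups is one of the unknowns. With mixture models this number is hard to learn. The posterior can miss it because of the prior on the weights (Miller and Harrison, 2014), or because the components are slightly misspecified (Cai, Campbell and Broderick, 2021). As the dimension grows, the posterior can also collapse to one cluster or to singletons (Chandra, Canale and Dunson, 2023).

Theory in high dimension has developed along two lines. The first assumes a form for the components. For Gaussian mixtures, there are minimax results under sparse mean separation (Azizyan, Singh and Wasserman, 2013; Verzelen and Arias-Castro, 2017), a sharp recovery threshold (Ndaoud, 2022), and posterior contraction rates (Yao, Xie and Xu, 2025). Feng and Zhuang (2026) allow a common unknown elliptical generator. Kothari, Steinhardt and Steurer (2018) require only a Poincaré inequality, but still distinguish clusters by their means.

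The second line is geometric. Wasserman, Azizyan and Singh (2014) screen features for marginal multimodality, and Hofmeyr, Pavlidis and Eckley (2019) seek projections of low spectral connectivity. Closest in spirit to our argument, Wei, Shen, Chen and Ma (2021) show that expansion within classes and separation between them permit learning without labels, for a given number of classes.

Graphical models offer a Bayesian route to this geometric view. The Bayesian spanning forest (BSF) of Duan and Roy (2024) generates each cluster along a latent tree. Zheng, Duan and Roy (2024) prove that its posterior can find the true partition under misspecification. For Gaussian components, their Corollary 4.3 requires a signal-to-noise ratio much larger than $\sqrt{p\vee\log n}$, so that all distances within clusters are shorter than all distances between them. They leave the standard high-dimensional setting open. There, noise features dominate every distance, and some projections show gaps by chance. How small can a true gap be before it is indistinguishable from these accidents, and can a misspecified posterior reach that limit?

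This article answers both questions for a nonparametric class of clusters. There are four contributions.

1. We extend the BSF by a latent sparse projection of fixed dimension. The posterior is a ratio of Laplacian determinants and contains no fit to the discarded coordinates.
2. For isoperimetric clusters, bounded gaps and a growth condition, the tuned posterior recovers the number of clusters above an explicit critical gap, with a finite-sample bound on misclassification (Theorem 3.2). The number of clusters may grow and the gap may vanish.
3. For the Gaussian profile in the sparse regime, no estimator is uniformly consistent below this gap (Theorem 3.3). To our knowledge, an exact threshold was not previously known for counting nonparametric clusters in high dimension.
4. The result covers mixtures with a small fixed overlap (Theorem 4.1). It gives exact recovery for separated compact clusters in a known number of features, hidden among $e^{o(n)}$ others that are independent of them (Theorem 4.2).

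The main tool is an entropy inequality (Lemma 5.4) that bounds the probability of splitting a cluster along a gap of any shape.

## 2. Graphical model-based clustering

### 2.1 Notation

The data are $y=(y_1,\ldots,y_n)$ with $y_i\in\mathbb R^p$, and $\mathcal V=\{V_1,\ldots,V_K\}$ is an unordered partition of $[n]=\{1,\ldots,n\}$. We call $\mathcal V$ *$t$-separated* for points $(x_i)$ if $\|x_i-x_j\|\ge t$ whenever $i$ and $j$ lie in different blocks. For two partitions with equally many blocks, $d_H$ is the number of disagreeing labels under the best matching of blocks.

For symmetric positive weights $f_{ij}$, let $\tau(V)$ be the sum of $\prod_{ij\in T}f_{ij}$ over the spanning trees $T$ of $V$. By the matrix-tree theorem, it is a cofactor of the Laplacian on $V$. Singletons have $\tau=1$.

The integer $d\ge1$ is fixed, and $d\le s\le p$. Let $\mathcal U$ be the set of $p\times d$ matrices with orthonormal columns and at most $s$ nonzero rows. Write $\varphi_\sigma(t)=(2\pi\sigma^2)^{-d/2}e^{-t^2/(2\sigma^2)}$, and let $\Phi$ be the standard normal distribution function.

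### 2.2 Clustering with a spanning forest in a latent view

Data are generated along a rooted tree as follows. The root is $\mathrm N(0,B^2I)$. Each child equals its parent plus an independent increment from
$$(1-\varepsilon)\mathrm N(0,\sigma^2I)+\varepsilon\,\mathrm N(0,B^2I).$$
An orthogonal projection of this process is the same process in a lower dimension.

To let the model disregard $b\ge0$ observations, we append case indicators and apply the model to $\tilde y_i=(y_i,Me_i)\in\mathbb R^{p+n}$, where $e_i$ is the $i$th unit vector. This is the soft-margin device of Freund and Schapire (1999). The indicators play no role when $b=0$. Let $p_1(\tilde y)$ be the density obtained by generating all $n$ points along one uniformly random rooted tree.

The *projected BSF* has three steps.

1. Choose $s$ features and $b$ indicators uniformly. Draw a *view* $W\in\mathbb R^{(p+n)\times d}$ uniformly among the matrices with orthonormal columns supported on these rows.
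2. Draw a rooted spanning forest with probability proportional to $\lambda^K$, among forests whose $K$ trees all have at least $m$ nodes. Generate $x_i=W^\top\tilde y_i$ along it.
3. Generate the coordinates orthogonal to $W$ from their conditional law under $p_1$, given $x_1,\ldots,x_n$.

The discarded coordinates thus depend on the partition only through the view, as in Raftery and Dean (2006). Replacing one marginal while keeping the conditional law goes back to projection pursuit density estimation (Friedman, Stuetzle and Schroeder, 1984).

### 2.3 Integrated posterior

In the view $W$, put
$$f_{ij}=(1-\varepsilon)\varphi_\sigma(\|x_i-x_j\|)+\varepsilon\varphi_B(\|x_i-x_j\|),\qquad Z_W(V)=\tau(V)\sum_{i\in V}\varphi_B(\|x_i\|).$$
By the projection property, $(x_i)$ has density $n^{1-n}Z_W([n])$ under $p_1$. Step 3 therefore contributes the factor $n^{n-1}p_1(\tilde y)/Z_W([n])$, whose numerator involves neither $W$ nor $\mathcal V$. Summing over edges and roots gives
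$$\Pi(dW,\mathcal V\mid y)\propto\Pi_0(dW)\,1\{\min_k|V_k|\ge m\}\,R_W(\mathcal V),\qquad R_W(\mathcal V)=\lambda^{K-1}\frac{\prod_kZ_W(V_k)}{Z_W([n])},$$
where $\Pi_0$ is the prior in Step 1.

Given a target gap $\Delta>0$ and a fixed tolerance $\eta\in(0,1)$, set $\delta=\eta\Delta/10$ and choose
$$M=e^{2\sqrt n},\quad B=e^{3\sqrt n},\quad \sigma=\frac{\delta}{n^2},\quad \varepsilon\varphi_B(0)=(1-\varepsilon)\varphi_\sigma(\Delta-\delta),\quad \lambda=\varepsilon e^{n^2}.\tag{1}$$
The wide component of the increment caps the reward for any one gap. As a result, a view with one very large gap cannot outweigh a view that reveals more clusters.

## 3. Problem setup and main results

### 3.1 Label oracle

Let $\mathcal V^0=\{V^0_1,\ldots,V^0_{K_0}\}$ be the true partition. The observations are independent, with $y_i\sim G_k$ for $i\in V_k^0$. The partition, the laws $G_k$ and the numbers $p,s,b,m,\Delta$ may depend on $n$, with $m\le n$.

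Fix the distribution function $F$ of a positive, symmetric, log-concave density on $\mathbb R$. Write $A^t=\{x:\operatorname{dist}(x,A)<t\}$.

**Definition 3.1.** A law $P$ on a Euclidean space is *$F$-connected* if $P(A^t)\ge F(F^{-1}(P(A))+t)$ for all Borel sets $A$ and all $t>0$.

**Assumption 1.** For each $k$ and each $U\in\mathcal U$, the law of $U^\top Y$ with $Y\sim G_k$ is $F$-connected.

**Remark 1.** The property is preserved by 1-Lipschitz maps. The standard Gaussian in any dimension is $\Phi$-connected (Sudakov and Tsirelson, 1974; Borell, 1975). Hence every $L$-Lipschitz image of it satisfies Assumption 1 with $F=\Phi(\cdot/L)$. These images include rings, spirals, skewed clusters and laws with nonlinearly dependent features. All log-concave laws with covariance at most $I$ also qualify, with a Laplace profile whose scale depends only on $d$ (Kannan, Lovász and Simonovits, 1995; Bobkov and Houdré, 1997).

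Let $\mathcal B$ be the set of arrays whose entries are at most $e^{\sqrt n}$ in absolute value. Separation is expressed by the set
$$\mathcal D=\big\{y\in\mathcal B:\ \mathcal V^0\text{ is }\Delta\text{-separated for }(U^\top y_i)_{i\notin D},\text{ for some }U\in\mathcal U\text{ and }|D|\le b\big\}.$$

### 3.2 Main results

Define
$$\psi(t)=-\log\{2F(-t/2)\},\qquad 2m\,\psi(\Delta_*)=\log\binom ps .$$
Here $e^{-\psi(t)}$ is the probability that a draw from $F$ avoids a central interval of width $t$. The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(t)\ge F'(0)t$. Lower-order terms are collected in
$$\rho=\frac{s+b}{\Delta}\log\Big(e+\frac{n}{(s+b)\Delta}\Big)+\frac nm\Big(\frac{\log n}{\Delta}\Big)^{d+1}.$$

**Theorem 3.2 (Consistency under the projected BSF).** *Fix $F$, $d$, $\eta$ and $\bar\Delta<\infty$. There are positive constants $c,C,n_0$, depending only on these, with the following property. Suppose Assumption 1 holds, the hyperparameters follow (1), $n\ge n_0$, and*
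$$\Delta\le\bar\Delta,\qquad \rho\le cm,\qquad \Delta_*\le(1-\eta)\Delta.\tag{2}$$
*Then, with probability at least $1-n^{-6}$, the following hold for every array $y'$ that differs from $y$ in at most $b$ rows.*

*(a) If $y'\in\mathcal B$, then $\Pi(K>K_0\mid y')\le e^{-n}$.*

*(b) If $y'\in\mathcal D$ and $\min_k|V_k^0|\ge m$, then*
$$\Pi\Big(K=K_0,\ \ d_H(\mathcal V,\mathcal V^0)\le\frac{\log\binom ps}{2\psi((1-\eta)\Delta)}+C\rho\ \Big|\ y'\Big)\ge1-2e^{-n}.$$

**Remark 2.** Part (a) needs no separation, which gives a way to avoid knowing $(s,b,m,\Delta)$. Consider the $O(n^4)$ choices that satisfy (2) with $n\Delta$ an integer, and report the largest posterior mode of $K$. By a union bound, outside an event of probability $O(n^{-2})$, this equals $K_0$ whenever the conditions of (b) hold for one of the choices.

For the converse, take $F=\Phi$ and $b=0$. Let $\mathcal P_n$ be the class of oracles that satisfy Assumption 1, $\min_k|V^0_k|\ge m$ and $P(y\in\mathcal D)\ge1-1/n$.

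**Theorem 3.3 (Necessity of the gap).** *Suppose $s\le n$, $s/p\to0$, $\log p\le n^2$, $m\to\infty$ and $m\le n/4$. If $\Delta\le\bar\Delta$ and $\Delta\le(1-\eta)\Delta_*$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat K}\ \sup_{\mathcal P_n}P(\hat K\ne K_0)\ge\tfrac12,$$
*where the infimum is over all estimators.*

**Corollary 3.4 (Sharp threshold).** *Let $\Delta$ be fixed, $s/p\to0$, $m/n\to w\in(0,1/4)$ and $s\log(p/s)/n\to\alpha\in(0,\infty)$. If*
$$\alpha<2w\log\frac1{2\Phi(-\Delta/2)},$$
*then for small $\eta$ we have $\mathbb E\,\Pi(K=K_0\mid y)\to1$ uniformly over $\mathcal P_n$. Under the reverse strict inequality, no estimator of $K_0$ is uniformly consistent.*

*Proof.* We have $\log\binom ps\sim\alpha n$, $s=o(n)$, $\log p=O(n)$ and $\rho=o(n)$. Apply Theorems 3.2 and 3.3. ∎

**Remark 3.** The corollary covers fixed $s$ with exponential $p$, and also polynomial $p$ with growing $s$. The two theorems can also match when $m\asymp n$, $m\le n/4$, $s=o(p)$ and $s\log(p/s)=o(n)$. In that case
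$$\Delta_*\sim\sqrt{\frac\pi2}\,\frac{s\log(p/s)}{m},$$
and $\rho=o(m)$ holds near $\Delta_*$ if $\log(1/\Delta_*)=o(\log(p/s))$ and $n(\Delta_*/\log n)^{d+1}\to\infty$.

## 4. Concrete examples

### 4.1 Overlapping components with separated means

Let $\mu_k$ be the mean of $G_k$, and let $u_{k\ell}$ be the unit vector from $\mu_k$ toward $\mu_\ell$.

**Theorem 4.1.** *Suppose Assumption 1 holds, $2\le K_0\le d+1$, and all clusters have at least $m=\lceil wn\rceil$ members for a fixed $w>0$. Suppose the means are distinct, have entries bounded by $n$, and agree outside a set of $s$ features, where $s\log(ep/s)=o(n)$. Let $q>0$ be a constant with*
$$G_k\big\{Y:\ u_{k\ell}^\top(Y-\mu_k)>(\|\mu_k-\mu_\ell\|-1)/2\big\}\le q\qquad(k\neq\ell).$$
*Take $\Delta=1$, $\eta=1/2$ and $b=\lceil2dqn\rceil$. There are $q_0,C>0$, depending only on $(F,d,w)$, such that if $q\le q_0$, then*
$$\mathbb E\,\Pi\big(K=K_0,\ d_H(\mathcal V,\mathcal V^0)\le Cnq\log(1/q)\mid y\big)\to1.$$

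For Gaussian components with covariances at most $I$ and means at least $D_\mu\ge1$ apart, one can take $q=e^{-(D_\mu-1)^2/8}$. A sufficiently large constant separation therefore gives the correct number of clusters. As $D_\mu$ grows, the bound on the misclassified fraction is $\exp\{-(1-o(1))D_\mu^2/8\}$. This is the exponent of the Bayes error $\Phi(-D_\mu/2)$ for two balanced components with identity covariance.

### 4.2 Exact recovery of shapes hidden among noise features

When $s=d$ and $b=0$, distances in a view depend only on its feature set $S$, so the model performs variable selection.

**Theorem 4.2.** *Suppose Assumption 1 holds with $s=d$, and take $b=0$. Let $K_0\ge2$, $\Delta$ and $w>0$ be fixed. Let all clusters have at least $m=\lceil wn\rceil$ members, and let $\log p=o(n)$. Suppose there is a set $S^0$ of $d$ features such that:*

*(i) the cluster laws on $S^0$ are fixed, with compact connected supports at pairwise distance at least $\Delta$;*

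*(ii) dropping any feature of $S^0$ brings some two projected supports to distance less than $(1-\eta)\Delta$;*

*(iii) the vector of remaining features is centered, has the same law in all clusters, and is independent of the features in $S^0$.*

*Then $\mathbb E\,\Pi(S=S^0,\ \mathcal V=\mathcal V^0\mid y)\to1$.*

An example is a pair of concentric circles, at any fixed positive distance, among Gaussian noise features whose covariance has bounded operator norm. The cluster means coincide, and no single feature has a gap in its support.

## 5. Proof and useful techniques

We show that the posterior selects separated partitions with at least $K_0$ blocks, and that no view splits the true clusters enough to produce more. Throughout this section, (2) holds with $c\le\min\{1,1/(4\bar\Delta)\}$, $n$ is large, and constants depend only on $(F,d,\eta,\bar\Delta)$. Then
$$s+b\le m/4,\qquad \delta\ge1/n,\qquad \log\binom ps\le2\psi(\bar\Delta)n.\tag{3}$$
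Put $r=\Delta-2\delta$.

### 5.1 Refinement

Following Zheng, Duan and Roy (2024), we compare partitions through the intersections of their blocks.

**Definition 5.1.** The *split mass* of $V\subset[n]$ under $\mathcal V$ is
$$\operatorname{sp}(V;\mathcal V)=\min\big\{|V|-\max_\ell|V\cap V_\ell|,\ |V|/2\big\}.$$
We write $\operatorname{sp}(\mathcal V)=\sum_k\operatorname{sp}(V^0_k;\mathcal V)$.

Deleting one point from $V$ lowers its split mass by at most one.

**Lemma 5.2.** *If all blocks of $\mathcal V$ have size at least $m$ and $\operatorname{sp}(\mathcal V)<m$, then $K\le K_0$. If also $K=K_0$, then $d_H(\mathcal V,\mathcal V^0)\le\operatorname{sp}(\mathcal V)$.*

*Proof.* Write $z_k=\operatorname{sp}(V_k^0;\mathcal V)$ and $z=\sum_kz_k<m$. Call a true cluster *broken* if no block contains more than half of it. Call a block *free* if it contains more than half of no true cluster. Let $N_1$ and $N_2$ count the broken clusters and the free blocks.

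An unbroken cluster contributes at most $z_k$ points to the free blocks. A broken cluster has $2z_k$ points in all. Hence $mN_2\le2z$, and $mN_2\le z$ if $N_1=0$. It follows that $N_2\le\min(N_1,1)$, so $K\le K_0-N_1+N_2\le K_0$.

If $K=K_0$, then $N_1=N_2\le1$ and the unbroken clusters have distinct majority blocks. Match them to these blocks. If $N_1=0$, this makes $z$ errors. Otherwise match the broken cluster $k$ to the free block, which contains at least $m-(z-z_k)$ of its points. The number of errors is then at most $(z-z_k)+2z_k-m+(z-z_k)=2z-m<z$. ∎

### 5.2 Bounding the ratio of determinants

The next lemma is deterministic.

**Lemma 5.3.** *(a) If $y\in\mathcal B$, the posterior probability that $\mathcal V$ is not $r$-separated for $(W^\top\tilde y_i)$ is at most $e^{-n}$.*

*(b) If $y\in\mathcal D$ and $\min_k|V_k^0|\ge m$, then $\Pi(K<K_0\mid y)\le e^{-n}$.*

*Proof.* Put $\beta=\varphi_B(0)$ and $\gamma=\varepsilon\beta$, so that $\lambda\beta=\gamma e^{n^2}$. The restriction of $\tilde y_i$ to the rows of any view has norm at most $B/2$. Every sum of root densities therefore lies in $[\beta/2,n\beta]$. By (1),

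- $f_{ij}\ge\gamma/2$ for all pairs;
- $f_{ij}\le2\gamma$ if $\|x_i-x_j\|\ge\Delta-\delta$;
- $f_{ij}\ge\gamma e^{n^4}$ if $\|x_i-x_j\|<r$, because $(\Delta-\delta)^2-r^2\ge2\delta^2$.

Fix $K-1$ edges that link the blocks of $\mathcal V$ into a tree. Adding them to spanning trees of the blocks gives distinct spanning trees of $[n]$. Thus $\tau([n])\ge(\gamma/2)^{K-1}\prod_k\tau(V_k)$, a simple form of Lemma 5.6 of Zheng, Duan and Roy (2024). Consequently
$$R_W(\mathcal V)\le(2n)^ne^{(K-1)n^2}.\tag{4}$$
If $\mathcal V$ is not $r$-separated, one linking edge can be chosen shorter than $r$, and (4) improves by a factor $e^{-n^4}$. There are at most $n^n$ partitions. The one-block partition has $R_W=1$, so the posterior normalizing constant is at least one. This proves (a).

Next suppose that $\mathcal V^0$ is $(\Delta-\delta)$-separated in $W$. Define $f'$ to equal $f$ within true clusters and $\gamma/2$ between them, so that $f\le4f'$. The greedy algorithm for a maximum-weight spanning tree under $f'$ can process all edges within clusters first. Some maximizing tree therefore consists of a spanning tree of each cluster and $K_0-1$ linking edges. Cayley's formula gives
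$$\tau([n])\le n^{n-2}4^{n-1}(\gamma/2)^{K_0-1}\prod_k\tau(V_k^0),$$
and hence
$$R_W(\mathcal V^0)\ge(4n)^{-n}e^{(K_0-1)n^2}.\tag{5}$$

It remains to bound the prior mass of such views. Take $U$ and $D$ from the definition of $\mathcal D$. For $i\in D$, choose $j(i)\notin D$ in the same true cluster, which is possible because $b<m$. For $i\notin D$, put $j(i)=i$. Let $O$ be the $n\times d$ matrix with rows $(y_{j(i)}-y_i)^\top U$, and set
$$A=(I_d+O^\top O/M^2)^{-1/2},\qquad W^*=\begin{pmatrix}U\\ O/M\end{pmatrix}A.$$
Then $W^*$ is a view and $W^{*\top}\tilde y_i=AU^\top y_{j(i)}$. Since $\|O\|_F^2/M^2\le4n^2e^{-2\sqrt n}$, the partition $\mathcal V^0$ is $(\Delta-\delta/2)$-separated in $W^*$. It is therefore $(\Delta-\delta)$-separated in every view on the same rows with $\|W-W^*\|_F\le\delta/(2B)$.

On these rows, all balls of this radius have equal prior mass, and $(1+4\sqrt dB/\delta)^{(s+b)d}$ of them suffice to cover the views. By (3), inequality (5) thus holds on a set of prior mass at least $e^{-Cn^{3/2}}$. Comparing with (4),
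$$\Pi(K<K_0\mid y)\le n^n(2n)^n(4n)^ne^{Cn^{3/2}-n^2}\le e^{-n}.\qquad∎$$

### 5.3 The cost of an accidental gap

**Lemma 5.4.** *Let $P$ be $F$-connected. Let $A_1,\ldots,A_L$ be Borel sets at pairwise distance at least $t>0$, and put $q_\ell=P(A_\ell)$. For every probability vector $(x_\ell)$,*
$$\sum_\ell x_\ell\log\frac{x_\ell}{q_\ell}\ \ge\ 2\psi(t)\min\Big\{1-\max_\ell x_\ell,\ \frac12\Big\}.$$

*Proof.* We may discard indices with $x_\ell=0$, and assume that $L\ge2$ and all $q_\ell>0$. Put $h=t/2$ and $\psi=\psi(t)$. The function $H(u)=-\log F(-u)$ is convex, and $\psi=H(h)-H(0)$. Hence
$$F(-u-h)\le e^{-\psi}F(-u)\qquad(u\ge0).\tag{6}$$
The sets $A_\ell^h$ are disjoint. Write $P(A_\ell^h)=F(u_\ell)$ with $u_\ell$ finite. Applying Definition 3.1 to $A_\ell$, and to the union of the other sets, gives
$$q_\ell\le F(u_\ell-h),\qquad \sum_{j\ne\ell}q_j\le F(-u_\ell-h).$$

If all $u_\ell\le0$, then (6) gives $\sum_\ell q_\ell\le e^{-\psi}\sum_\ell F(u_\ell)\le e^{-\psi}$. By the log-sum inequality the left side of the claim is at least $\psi$, which suffices.

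Otherwise, say $u=u_1>0$. Put $a_1=F(u-h)$ and $a_2=F(-u-h)$. We choose $\theta_1,\theta_2$ with
$$0\le\theta_1\le\theta_2,\qquad\theta_1+\theta_2\ge2\psi,\qquad a_1e^{\theta_1}+a_2e^{\theta_2}\le1 .$$

- If $u\ge h$, two applications of (6) give $a_2\le e^{-2\psi}F(h-u)=e^{-2\psi}(1-a_1)$. Take $(\theta_1,\theta_2)=(0,2\psi)$.
- If $u<h$, then $a_2\le a_1<1/2$, and log-concavity gives $a_1a_2\le F(-h)^2=e^{-2\psi}/4$. Take $\theta_j=-\log(2a_j)$.

Using the log-sum inequality twice,
$$\sum_\ell x_\ell\log\frac{x_\ell}{q_\ell}\ge x_1\log\frac{x_1}{a_1}+(1-x_1)\log\frac{1-x_1}{a_2}\ge x_1\theta_1+(1-x_1)\theta_2.$$
Since $0\le\theta_1\le\theta_2$, the last expression is at least $(\theta_1+\theta_2)\min\{1-x_1,1/2\}$. ∎

We also need a tail bound. Put $a=2F'(0)$. Under an $F$-connected law, a 1-Lipschitz function deviates from its median by at least $t$ with probability at most $2F(-t)\le e^{-at}$. Its mean is therefore within $1/a$ of its median. Write $\xi_i=y_i-\mathbb Ey_i$. Every $s$-sparse unit vector $v$ is a column of some $U\in\mathcal U$, so Assumption 1 gives
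$$P(|v^\top\xi_i|\ge t)\le e^{1-at},\qquad \mathbb E\,e^{a|v^\top\xi_i|/2}\le4.\tag{7}$$

Let $\mathcal C$ be the set of $p\times d$ matrices with operator norm at most one and at most $s$ nonzero rows. Each member is an element of $\mathcal U$ times a contraction, so Assumption 1 extends to $\mathcal C$. For $U\in\mathcal C$ and a subset $V$ of one true cluster, let $X(U,V)$ be the largest split mass of $V$ under a partition that is $(\Delta-4\delta)$-separated for $(U^\top\xi_i)_{i\in V}$. Put $\psi_0=\psi(\Delta-6\delta)$.

**Lemma 5.5.** *For fixed $U$ and $V$, we have $\log\mathbb E\,e^{2\psi_0X(U,V)}\le C\Delta^{-d}\log^{d+1}n$.*

*Proof.* By (7), there is a box of side $C\log n$ that misses $U^\top\xi_i$ with probability at most $1/n$. Tile it by $Q\le(C\log n/\delta)^d$ cubes of diameter at most $\delta$. Let $J\subset V$ index the points outside the box.

Given a maximizing partition, let $A_\ell$ be the union of the cubes that contain a point of block $\ell$. The nonempty $A_\ell$ are at pairwise distance at least $\Delta-6\delta$. There are at most $(Q+1)^Q$ such families. Let $z$ be the split mass of $V\setminus J$ under the partition by these sets. Then $X(U,V)\le|J|+z$.

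Now fix $J$, a family, and the numbers $N_\ell$ of points of $V\setminus J$ in its sets, with total $N=|V\setminus J|$. These numbers determine $z$ and can be chosen in at most $(n+1)^Q$ ways. If $q_\ell$ is the probability of $A_\ell$, the multinomial bound and Lemma 5.4 show that they occur with probability at most
$$\exp\Big\{-\sum_\ell N_\ell\log\frac{N_\ell}{Nq_\ell}\Big\}\le e^{-2\psi_0z}.$$
Independently, all points of $J$ fall outside the box with probability at most $n^{-|J|}$. Summing over all choices,
$$\mathbb E\,e^{2\psi_0X(U,V)}\le(1+e^{2\psi_0}/n)^n(Q+1)^Q(n+1)^Q.$$
The claim follows because $\psi_0$ is bounded and $\log(Q+1)\le C\log n$. ∎

**Lemma 5.6.** *Suppose $K_0\le n/m$. With probability at least $1-n^{-6}$, the following holds for all $U\in\mathcal C$ and all $D\subset[n]$ with $|D|\le2b$. Every partition $\mathcal V$ that is $r$-separated for $(U^\top y_i)_{i\notin D}$ satisfies*
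$$\operatorname{sp}(\mathcal V)\le\frac{\log\binom ps}{2\psi_0}+C\rho.$$

*Proof.* By (7), $P(\sum_i|v^\top\xi_i|>x)\le4^ne^{-ax/2}$ for each $s$-sparse unit vector $v$. On each support take a $1/2$-net of the unit sphere. By (3), these nets have at most $\binom ps5^s\le e^{Cn}$ points in all. On each support, the supremum of the seminorm $\sum_i|v^\top\xi_i|$ is at most twice its maximum on the net. Hence, with probability at least $1-e^{-n}$,
$$\sum_i|v^\top\xi_i|\le C_1n\|v\|\quad\text{for all $s$-sparse }v.\tag{8}$$

Put $g=s+b$ and $\omega=g\delta/(C_1n\sqrt d)$. On each support take an $\omega$-net of $\mathcal C$ in Frobenius norm, with at most $(1+2\sqrt d/\omega)^{sd}$ points. Let $U$, $D$ and $\mathcal V$ be as in the statement, and let $U'$ be a net point on the same support within $\omega$ of $U$. Applying (8) to each column gives $\sum_i\|(U-U')^\top\xi_i\|\le g\delta$. At most $g$ of these terms exceed $\delta$. Add their indices to $D$ to form $D'$, with $|D'|\le3g$.

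Within a true cluster, $y_i-y_j=\xi_i-\xi_j$. So $\mathcal V$ restricted to $V_k^0\setminus D'$ is $(\Delta-4\delta)$-separated for $(U'^\top\xi_i)$, and
$$\operatorname{sp}(\mathcal V)\le3g+\sum_kX(U',V_k^0\setminus D').$$
The logarithm of the number of possible pairs $(U',D')$ is at most
$$\log\binom ps+sd\log\Big(1+\frac{2\sqrt d}{\omega}\Big)+3g\log\frac{en}{3g}\le\log\binom ps+C\Delta\rho.$$
For a fixed pair, the $K_0$ summands are independent. Lemma 5.5, Markov's inequality and a union bound show that, with probability at least $1-n^{-7}$, all pairs satisfy
$$2\psi_0\sum_kX(U',V^0_k\setminus D')\le\log\binom ps+C\Delta\rho+CK_0\Delta^{-d}\log^{d+1}n+7\log n.$$
The last two terms are $O(\Delta\rho)$. Finally, $\psi_0\ge0.4F'(0)\Delta$ and $g\le\bar\Delta\rho$. ∎

*Proof of Theorem 3.2.* If $K_0>n/m$, part (a) holds because $K\le n/m$, and part (b) is vacuous. Otherwise work on the event of Lemma 5.6.

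By Lemma 5.3(a) applied to $y'$, with posterior probability at least $1-e^{-n}$ the partition is $r$-separated in its view $W$. The first $p$ rows of $W$ form a matrix $U\in\mathcal C$. We have $W^\top\tilde y'_i=U^\top y_i$, except at the $b$ selected indicators and the at most $b$ altered rows. Lemma 5.6 and the convexity of $\psi$ give
$$\operatorname{sp}(\mathcal V)\le m\frac{\psi(\Delta_*)}{\psi((1-0.6\eta)\Delta)}+C\rho\le m\frac{1-\eta}{1-0.6\eta}+Ccm.$$
This is less than $m$ for small $c$. Lemma 5.2 yields (a). Combining it with Lemma 5.3(b) and $\psi_0\ge\psi((1-\eta)\Delta)$ yields (b). ∎

## 6. Discussion

The threshold has a simple interpretation. To leading order, the most likely way to see one cluster too many is for a Gaussian cluster of $2m$ points to avoid a central slab. This has probability $e^{-2m\psi(\Delta)}$ in one view, and there are about $\binom ps$ views to try. Curved gaps, dependent features and pieces drawn from several clusters do not lower this cost.

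The results have several limits. First, they concern the projected model, with fixed $d$ and a known profile $F$. Second, the hyperparameters in (1) were chosen for a short proof. They make the posterior close to a search for the largest number of separated blocks, and milder choices deserve study. Third, we give no efficient sampler for growing $s$. Related hidden-direction problems are hard for statistical query algorithms (Diakonikolas, Kane and Stewart, 2017). Finally, sharpness is proved for the number of clusters under the Gaussian profile. The optimal misclassification rate over this class, and exact recovery with growing $s$, remain open.

## S1. Proof of Theorem 3.3

We hide an empty slab in a random sparse direction, in the manner of Diakonikolas, Kane and Stewart (2017). We then use a truncated second moment, a method used for related spiked models by Banks et al. (2018) and Perry, Wein and Bandeira (2020).

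Write $\psi=\psi(\Delta)$, $h=\Delta/2$, $\Lambda=\log(p/s)\to\infty$ and $N=\lceil2m+m^{2/3}\rceil$. Convexity of $\psi(\cdot)$ and $\log\binom ps\le s(\Lambda+1)$ give, for large $n$,
$$N\psi\le(1-\eta/2)s\Lambda.\tag{9}$$
Since $\psi$ is bounded, there is a constant $\kappa\ge1$ with $e^\psi-1\le\kappa\psi$.

Let $P_0$ be the law of $N$ independent $\mathrm N(0,I_p)$ rows. Let $v$ be uniform among the vectors with $s$ entries equal to $\pm s^{-1/2}$ and the rest zero. Put
$$\ell_v(Y)=e^\psi1\{|v^\top Y|\ge h\},\qquad L_v=\prod_{i\le N}\ell_v(y_i),\qquad dP_v=L_v\,dP_0.$$
We first prove that
$$\|\mathbb E_vP_v-P_0\|_{TV}\to0.\tag{10}$$

*Truncation.* For $T\subset\operatorname{supp}v$, let $\ell_{v,T}$ and $L_{v,T}$ be the conditional expectations of $\ell_v$ and $L_v$ under $P_0$, given the features in $T$. By symmetry, $\mathbb E_0[\ell_{v,T}\log\ell_{v,T}]$ depends only on $j=|T|$. Call it $\chi_j$.

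The increment $\chi_{j+1}-\chi_j$ is the expected relative entropy, with respect to $\mathrm N(0,1)$, of one feature given $j$ others. Further conditioning increases it. So $\chi_j$ is convex in $j$, with $\chi_0=0$ and $\chi_s=\psi$. Hence $\chi_j\le\psi j/s$, and (9) gives $N\chi_j\le(1-\eta/2)\Lambda j$.

We have $\ell_{v,T}\le e^\psi$, so its variance is at most $e^\psi-1$. Taylor's formula and $z\log^2z\le(z-1)^2$ give, for $0<\theta\le1$,
$$\mathbb E_0\,\ell_{v,T}^{1+\theta}\le1+\theta\chi_j+\tfrac12\theta^2e^\psi\kappa\psi.$$
For $j>s/(2\kappa)$, Markov's inequality yields
$$P_v\big(L_{v,T}>e^{(1-\eta/4)\Lambda j}\big)\le\exp\Big\{-\frac{\theta\eta s\Lambda}{8\kappa}+C\theta^2s\Lambda\Big\}\le e^{-c's\Lambda},$$
with $\theta$ small and fixed and $c'>0$. Let $\Omega_v$ be the event that none of these at most $2^s$ exceedances occurs. Then $P_v(\Omega_v)\to1$ uniformly in $v$.

*Second moment.* Let $v'$ be an independent copy of $v$. Let $T$ be the intersection of their supports, $J=|T|$, and $\Xi=\mathbb E_0[L_vL_{v'}1_{\Omega_v}1_{\Omega_{v'}}]$. Since $\ell_v$ is an even function of $v^\top Y$, its Hermite expansion gives $\mathbb E_0[\ell_v\ell_{v'}]\le1+(v^\top v')^2(e^\psi-1)$. Therefore
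$$\Xi\le\exp\{\kappa s\Lambda(v^\top v')^2\}.\tag{11}$$

We claim that $\Xi\le e^{(1-\eta/4)\Lambda J}$ always. For $J\le s/(2\kappa)$, this follows from (11) and $|v^\top v'|\le J/s$. For larger $J$, note that $L_v$ and $L_{v'}$ are independent given the features in $T$. Thus
$$\Xi\le\mathbb E_0\big[L_{v,T}L_{v',T}1\{L_{v,T}\le e^{(1-\eta/4)\Lambda J}\}\big]\le e^{(1-\eta/4)\Lambda J}.$$

Put $j_0=s/(4\kappa\Lambda)$. For $j>j_0$ we have $P(J=j)\le\binom sj(s/p)^j\le(4e\kappa\Lambda e^{-\Lambda})^j$, so
$$\mathbb E[\Xi;\,J>j_0]\le\sum_{j\ge1}(4e\kappa\Lambda e^{-\eta\Lambda/4})^j\to0.$$
Given $J\le j_0$, the variable $s\,v^\top v'$ is a sum of $J$ independent signs. By (11) and the sub-Gaussian bound for its square,
$$\mathbb E[\Xi\mid J]\le(1-2\kappa\Lambda J/s)^{-1/2}\le1+2\kappa\Lambda J/s.$$
Since $\mathbb EJ=se^{-\Lambda}$, we obtain $\mathbb E\,\Xi\le1+o(1)$.

Under $P_0$, the variable $\mathbb E_v[L_v1_{\Omega_v}]$ thus has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to one in $L^1$. It differs from $\mathbb E_vL_v$ by $o(1)$ in $L^1$, which proves (10).

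*Reduction to counting.* Independently draw $\mu$ uniformly from $[-n^2,n^2]^p$. Under both hypotheses, append $n-N\ge m$ rows from $\mathrm N(\mu,I_p)$. This preserves (10). Under the first hypothesis there are two Gaussian clusters.

Under the second, label the first $N$ rows by the sign of $v^\top y_i$. These signs are independent and fair, so both classes have at least $m$ members with probability tending to one. Given $v$, $\mu$ and the signs, the rows are independent and form three clusters. Two of them are Gaussians restricted to half-spaces.

These restricted laws are $\Phi$-connected. Indeed, the map $t\mapsto\tilde t$ defined by $\Phi(-\tilde t)=\Phi(-h)\Phi(-t)$ sends $\mathrm N(0,1)$ to its restriction to $[h,\infty)$. Its derivative is the ratio of the Gaussian hazard rates at $t$ and at $\tilde t\ge t$, which is at most one. Remark 1 applies.

Finally, $P(|v^\top\mu|<n)\le\sqrt s/n\to0$. When $|v^\top\mu|\ge n$, Gaussian tail bounds and $\log p\le n^2$ give $P(y\in\mathcal D)\ge1-1/n$ under both hypotheses, using any $U\in\mathcal U$ that has $v$ as a column. Up to mass $o(1)$, the two hypotheses are therefore mixtures of members of $\mathcal P_n$ with $K_0=2$ and $K_0=3$, respectively. By (10), the two error probabilities of any estimator sum to at least $1-o(1)$. ∎

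## S2. Proofs for the examples

In both examples $\log p=o(n)$. Hence $\Delta_*\to0$ under the stated sparsity, and (7) gives $P(y\in\mathcal B)\to1$.

*Proof of Theorem 4.1.* The differences of the means span at most $d$ dimensions and use at most $s$ features. Some $U\in\mathcal U$ therefore contains them in its range. Put $i\in V_k^0$ in $D$ if $u_{k\ell}^\top\xi_i>(\|\mu_k-\mu_\ell\|-1)/2$ for some $\ell\neq k$. These events are independent and have probability at most $dq$, so $P(|D|\le b)\to1$.

Outside $D$, points of clusters $k$ and $\ell$ differ by at least one along $u_{k\ell}$. Thus $P(y\in\mathcal D)\to1$. Moreover, $\rho/n\to2dq\log\{e+1/(2dq)\}$, which is less than $cw$ for small $q$. Theorem 3.2(b) completes the proof. ∎

*Proof of Theorem 4.2.* Here $\rho=o(n)$ and $P(y\in\mathcal D)\to1$. By Theorem 3.2 and Lemma 5.3(a), the posterior concentrates on pairs $(S,\mathcal V)$ for which $K=K_0$, $d_H(\mathcal V,\mathcal V^0)=o(n)$, and $\mathcal V$ is $r$-separated on the features $S$.

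Suppose $S\ne S^0$, and let $T=S\cap S^0$. By (ii), there are clusters $k\ne\ell$ and balls $O_k,O_\ell$ in the features $S^0$, of positive probability under the respective laws, whose points differ by less than $(1-\eta)\Delta$ on $T$. By (7), some set $Q_S$ of diameter at most $\delta$ in the features $S\setminus T$ has probability bounded below, uniformly in $S$.

By (iii) and Chernoff's bound, there are constants $c_1,c_2>0$ such that, with probability at least $1-2e^{-c_1n}$, at least $c_2n$ points of cluster $k$ lie in $O_k\times Q_S$ and at least $c_2n$ points of cluster $\ell$ lie in $O_\ell\times Q_S$. Since $p^d=e^{o(n)}$, this holds for all $S\neq S^0$ at once with probability tending to one. Each point of the first group is within $(1-\eta)\Delta+\delta<r$ of each point of the second. Both groups then lie in one block, so $d_H\ge c_2n$. This excludes $S\ne S^0$.

On $S^0$, with probability tending to one, each cluster's sample is $r/3$-dense in its compact support. The support is connected, so the graph joining sample points at distance less than $r$ is connected. Every true cluster therefore lies in a single block. Since $K=K_0$, we conclude that $\mathcal V=\mathcal V^0$. ∎
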